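# Four Processes at a Time: The Possible Causal Graphs of a Finite Continuous-Time Markov Network with Hidden Processes

Claude

*Autonomous unpublished manuscript*

*Abstract*— **In a fully observed network with indegree at most K, the causal graph can be found from the laws of K+1 processes at a time. We drop both the indegree bound and full observation. The setting is finite-state, time-homogeneous Markov networks in continuous time, where no two processes jump together and every permitted move of an observed process has a positive rate. Hidden processes may be common causes or mediators, and their number is unrestricted. We characterize exactly the graphs of direct influence among the observed processes that can produce a given observed law. Pairwise laws determine the edges common to all these graphs. The laws of four processes at a time determine the whole class, and the laws of three do not. No faithfulness assumption is made.**

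## I. INTRODUCTION

Gene circuits, epidemics and neural populations are often modeled as finite-state processes whose jump rates depend on one another. A directed graph records which process affects which. Two difficulties arise in inferring that graph. The joint law of many processes is hard to obtain, and some processes are never recorded.

Quinn, Kiyavash and Coleman [1] addressed the first difficulty in discrete time. Call the joint law of the trajectories of $r$ processes a *statistic of order $r$*. They showed that order two identifies a tree, and that order $K+1$ identifies a graph of indegree at most $K$. Their method requires the bound $K$ and requires every process to be observed.

In discrete time, the second difficulty cannot be overcome without further assumptions. A hidden process that draws the next observed state one step in advance reproduces any Markov law with no edges among the observed processes.

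We ask what can be learned in continuous time, and what order of statistics is needed to learn it. We work with finite-state, time-homogeneous Markov networks without simultaneous jumps, in which permitted observed moves have positive rates (Assumption 1). For an observed law $P$, let $\mathcal G(P)$ be the set of graphs of direct influence among the observed processes, taken over all such networks that produce $P$. Our results are the following.

- **The whole class.** We describe $\mathcal G(P)$ exactly (Theorem 5.2). A set of edges can be explained away by hidden processes if and only if each of its subsets of size at most two can. One additional hidden process always suffices.
- **The minimal order.** Order four determines $\mathcal G(P)$ at every indegree. Order three does not (Theorem 5.3).
- **Single edges.** Order two determines the edges present in every explanation, and the smallest possible size of each effect (Theorem 4.4, Corollary 4.5). For almost all rates, and for all models in a natural structural class, these edges form the true graph.
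- **Data and limits.** With bounds on rates, alphabets and indegree, and a margin, $O(\log m)$ snapshots of one trajectory of $m$ observed processes suffice (Theorem 6.1). No fixed order identifies the true graph of every network, even if hidden processes are excluded (Theorem 6.2).

Thus, once hidden processes are admitted, the full joint law says nothing about which graphs are possible beyond what its fourth-order marginals say.

## II. RELATED WORK

Directed information graphs are developed in [1], [2]. Our continuous-time networks are the composable Markov processes of Schweder [3], also known as continuous time Bayesian networks [4].

With hidden processes, Mogensen and Hansen [5] characterize the graphs that encode the same local independence relations. Kempf, Kilbertus and Manten [6] study equivalence for conditional independences on path space. A hidden parent of all observed processes generally leaves no such relation to use. Other identification results restrict the hidden part, for example to a polytree [7] or to a linear model with few hidden components [8]. We compare entire laws and allow any hidden topology.

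The closest work concerns learning Markov random fields from their dynamics, beginning with [9]. Gaitonde, Moitra and Mossel [10] recover a higher-order field from Glauber dynamics when all update attempts are visible. They also recover the induced subgraph when some variables are hidden. In [11] they learn Ising models from state changes alone, by comparing the short flip patterns $iijj$ and $jiij$. The use of short patterns, and of second moments to prevent cancellation, is theirs; Lemma 4.1 is a general form of it. These papers give sufficient conditions for recovery within particular reversible families. Here we prove that tests of this kind are complete for general rates, and we find the least order at which they are complete.

Cycle weights are known invariants of Doob transforms [12]. Lemma 4.2 uses the intertwining criterion of Rogers and Pitman [13], with rate ratios like those in Fill's coupling [14]. Theorem 6.2 uses time reversal in the manner of Burke's theorem [15].

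Section III gives the definitions. Section IV treats single edges and Section V treats whole graphs. Section VI covers finite data and fully observed networks.

## III. DEFINITIONS

### A. Notation

- There are $m$ observed processes. Process $X_i$ takes values in a finite set $\mathsf X_i$ with at least two elements, one of which is labeled $0$.
- The permitted changes of $X_i$ form a strongly connected directed graph $T_i$ on $\mathsf X_i$, without loops.
- For $O\subseteq[m]$, let $\mathsf X_O=\prod_{i\in O}\mathsf X_i$, and let $\mathsf X=\mathsf X_{[m]}$. A *move* in $\mathsf X_O$ changes one coordinate $i$ along an arc of $T_i$. A *walk* is a sequence of consecutive moves, and $\gamma\gamma'$ denotes concatenation.
- A *gradient* assigns to each move $y\to y'$ the number $\psi(y')-\psi(y)$, for some function $\psi$.
- An *edge* is an ordered pair $j\to i$ of distinct observed processes. A graph is a set of edges.

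### B. Generative Models with Hidden Processes

*Assumption 1:* A *model* is a time-homogeneous Markov chain $(X(t),H(t))_{t\ge0}$ on $\mathsf X\times\mathsf H$, with $\mathsf H$ finite and any initial law. It has two kinds of transitions:

1. $(x,h)\to(x',h)$ for every move $x\to x'$, at a rate $r(x,x';h)>0$;
2. $(x,h)\to(x,h')$, at an arbitrary nonnegative rate that may depend on $x$.

Only $X$ is observed. The variable $H$ collects any number of hidden processes. The absence of simultaneous jumps plays the role of the conditional independence of simultaneous updates in [1].

We delete values of $H$ that never occur. Every state $(x,h)$ is then reachable, so it has positive probability at time $1$.

*Definition 3.1:* The graph $G(r)$ contains $j\to i$ if the rate of some move of $X_i$ changes when $x_j$ alone is changed. A *model of $P$* is a model in which $X$ has law $P$. The class $\mathcal G(P)$ consists of the graphs of all models of $P$, with any finite $\mathsf H$.

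From now on, $P$ is the observed law of some model.

*Definition 3.2:* For $\varphi:\mathsf X\times\mathsf H\to\mathbb R$, the *tilted rates* are
$$r^\varphi(x,x';h)=r(x,x';h)\,e^{\varphi(x',h)-\varphi(x,h)}. \tag{1}$$
The function $\varphi$ *removes* an edge $e$ if $e\notin G(r^\varphi)$. A set $F$ of edges is *removable* in a model if one $\varphi$ removes all of them. The set $F$ may include edges that are absent from $G(r)$, since tilting can create edges.

## IV. DISCOVERING UNAVOIDABLE EDGES FROM PAIRS

*Example 1:* Let $X_1$ and $X_2$ be binary, and let $X_2$ flip at rate $1$. While $X_2=0$, process $X_1$ switches on and off at rate $1$. While $X_2=1$, consider two mechanisms:

- (a) the on-rate is $2$ and the off-rate is $1$;
- (b) the on-rate is $2$ and the off-rate is $1/2$.

In both cases $X_2$ helps to predict $X_1$. We will see that every model of law (a) contains $2\to1$, whereas some model of law (b) does not. The difference is that only in (a) does the product of the two rates depend on $X_2$.

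We first show that such products are visible in marginal laws. Fix $O\subseteq[m]$ and call $Z=(X_{[m]\setminus O},H)$ the *background*. For a walk $\gamma=(y_0,\dots,y_\ell)$ in $\mathsf X_O$, let $w(\gamma;z)$ be the product of the rates of its moves with the background fixed at $z$. Define
$$p(\gamma)=\lim_{\delta\downarrow0}\delta^{-\ell}\,\mathbb P\big(X_O(1+k\delta)=y_k,\ 0\le k\le\ell\big). \tag{2}$$

*Lemma 4.1:* Let $\pi(z)=\mathbb P(X_O(1)=0,Z(1)=z)$, which is positive. For every walk $\gamma$ from $0$,
$$p(\gamma)=\sum_z\pi(z)\,w(\gamma;z). \tag{3}$$
For closed walks $\gamma,\gamma'$ from $0$,
$$p(\gamma\gamma)-2p(\gamma\gamma')+p(\gamma'\gamma')=\sum_z\pi(z)\big(w(\gamma;z)-w(\gamma';z)\big)^2. \tag{4}$$

*Proof:* Let $Q$ be the generator, and let $I_y$ be the diagonal projection onto states with $X_O=y$. For a move $y\to y'$,
$$I_ye^{\delta Q}I_{y'}=\delta I_yQI_{y'}+O(\delta^2).$$
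By Assumption 1, $I_yQI_{y'}$ connects $(y,z)$ only to $(y',z)$, and its entry is the rate of that move. Multiplying along $\gamma$ gives (3). Weights multiply under concatenation, which gives (4). ∎

Tilting preserves the weight of every closed walk, but it generally changes the law of the chain. The next lemma shows that one more hidden process restores the law exactly, without changing the tilted graph.

*Lemma 4.2:* Given a model of $P$ and any $\varphi$, there is a model of $P$ with hidden state $(h,u)\in\mathsf H\times\mathsf X$ in which a move of $X_i$ has rate
$$r^\varphi(x,x';h)\,\frac{g(x_i',u_i)}{g(x_i,u_i)}, \tag{5}$$
for a positive function $g$. Its graph is $G(r^\varphi)$.

*Proof:* Let $g(a,b)=1$ if $a=b$, and $g(a,b)=\varepsilon$ otherwise. The matrix with entries $\prod_i g(x_i,u_i)$ tends to the identity as $\varepsilon\downarrow0$. For small $\varepsilon>0$, the equations
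$$\sum_{u\in\mathsf X}\nu_h(u)\prod_i g(x_i,u_i)=e^{-\varphi(x,h)},\qquad x\in\mathsf X,$$
therefore have a strictly positive solution $\nu_h$ for every $h$. For $s=(x,h)$, define the positive probability vector
$$\mu_s(u)=e^{\varphi(x,h)}\,\nu_h(u)\prod_i g(x_i,u_i).$$
Put
$$b_s(u)=\sum_{s'\ne s}Q(s,s')\big(\mu_{s'}(u)-\mu_s(u)\big),$$
so that $\sum_u b_s(u)=0$. Choose $M>\max_{s,u}|b_s(u)|$. Define a generator $\tilde Q$ by the rates
$$(s,u)\to(s',u):\ \ Q(s,s')\frac{\mu_{s'}(u)}{\mu_s(u)},\qquad\quad (s,u)\to(s,u'):\ \ \frac{M+b_s(u')/|\mathsf X|}{\mu_s(u)}. \tag{6}$$
This chain satisfies Assumption 1, and its observed rates are (5). The last factor of (5) involves no observed process other than $X_i$, so its graph is $G(r^\varphi)$.

Let $\Lambda(s,(s',u))=\mathbf 1\{s=s'\}\mu_s(u)$. We claim that
$$\Lambda\tilde Q=Q\Lambda. \tag{7}$$
For $s'\ne s$, both sides have entry $Q(s,s')\mu_{s'}(u)$ at $(s,(s',u))$. For $s'=s$, transitions of the second kind in (6) contribute
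$$\sum_{u'\ne u}\frac{b_s(u)-b_s(u')}{|\mathsf X|}=b_s(u)$$
to the left side. Transitions of the first kind contribute $-\sum_{s'\ne s}Q(s,s')\mu_{s'}(u)$. The sum is $Q(s,s)\mu_s(u)$, which proves (7).

It follows that $\Lambda e^{t\tilde Q}=e^{tQ}\Lambda$. The matrix $\Lambda$ also intertwines the projections onto each value of $s$, and its rows sum to one. Start the new chain from $\pi_0\Lambda$, where $\pi_0$ is the old initial law. Moving $\Lambda$ through the matrix product for any finite-dimensional probability shows that $(X,H)$ has the same law in both chains. ∎

We now construct a test for a nonempty set $F$ of edges. Let $O$ be the set of their endpoints, and consider real vectors indexed by the moves of $\mathsf X_O$. Let $\mathcal D$ be the subspace of gradients. Let $\mathcal L_F$ be the subspace of vectors whose entries on moves of $X_i$ do not depend on $x_j$, for each $j\to i$ in $F$.

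Both subspaces are rational, so $(\mathcal L_F+\mathcal D)^\perp$ has an integer basis $c_1,\dots,c_N$. Each $c_a$ is orthogonal to $\mathcal D$, which means that its inflow equals its outflow at every state.

Any such integer vector $c$ is the difference of the move counts of two closed walks from $0$. To see this, take a closed walk $\gamma'$ that uses every move more than $\|c\|_\infty$ times. Adding $c$ to its counts gives a connected, balanced multigraph. Let $\gamma$ be an Euler circuit of that multigraph.

Fix such *test walks* $\gamma_a,\gamma_a'$ for each $c_a$, and set
$$C(F)=\sum_{a=1}^N\big[p(\gamma_a\gamma_a)-2p(\gamma_a\gamma_a')+p(\gamma_a'\gamma_a')\big]. \tag{8}$$
The walks depend only on $F$ and the $T_i$. Thus $C(F)$ is a function of the law of $X_O$. For a single edge $j\to i$ between binary processes, one may use the flip sequences $iijj$ and $jiij$ of [11].

*Lemma 4.3:* For any given model of $P$, the following are equivalent:

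1. $C(F)=0$;
2. $F$ is removable in that model;
3. some graph in $\mathcal G(P)$ contains no edge of $F$.

*Proof:* Let $\omega^z$ be the vector of log rates on $\mathsf X_O$ with background $z$. Whether an edge of $F$ is present depends only on comparisons within a single background. Also, $\varphi$ may be chosen separately for each background. Hence (2) of the lemma holds exactly when $\omega^z\in\mathcal L_F+\mathcal D$ for every $z$.

We have $\langle c_a,\omega^z\rangle=\log w(\gamma_a;z)-\log w(\gamma_a';z)$. Equation (4) therefore shows that statements 1 and 2 are equivalent.

Lemma 4.2 shows that statement 2 implies statement 3. If statement 3 holds, then $\varphi=0$ removes $F$ in some model of $P$. Applying the first equivalence to that model gives $C(F)=0$. ∎

---

**Algorithm 1. EdgeRecovery**

**Input:** the laws of all pairs of observed processes.

1. **For** $i\in[m]$
2. &emsp; $parents(i)\leftarrow\{j\ne i: C(\{j\to i\})>0\}$

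---

*Theorem 4.4:* Under Assumption 1, Algorithm 1 returns exactly the edges that belong to every graph in $\mathcal G(P)$. In any model of $P$, these are the edges $j\to i$ for which the product of the rates of $X_i$ around some directed cycle of $T_i$ depends on $x_j$.

The output is the graph of the true model in each of the following cases.

- (a) For every $i$, the arcs of $T_i$ whose rates depend on no other observed process connect $\mathsf X_i$, when directions are ignored.
- (b) The rates lie outside a Lebesgue null subset of the rates permitted by a given graph.

*Proof:* The first claim is Lemma 4.3 with $F=\{j\to i\}$.

For $a,a'\in\mathsf X_j$ and a background $z$ of $\{i,j\}$, define a vector on the arcs of $T_i$ by
$$\theta^z_{a,a'}=\log\frac{\text{rate when }x_j=a}{\text{rate when }x_j=a'}. \tag{9}$$
Tilting adds a gradient on $T_i$ to $\theta^z_{a,0}$. That gradient can be chosen freely for each $z$ and each $a\ne0$. So the edge is removable exactly when all these vectors are gradients. By the Euler circuit argument above, a vector is a gradient exactly when it sums to zero along every closed walk, or equivalently around every directed cycle. This proves the second claim.

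In case (a), $\theta^z_{a,0}$ vanishes on a connected spanning set of arcs. If it is a gradient, it is zero. Hence no edge of the true graph is removable.

In case (b), removability of a permitted edge imposes a nontrivial linear equation on the log rates. ∎

Case (a) includes two-state infection models with spontaneous infection, provided recovery does not depend on other observed processes. It also includes finite birth–death models in which other observed processes regulate only the births. The regulated rates can be arbitrary positive functions, including parities of any number of observed and hidden inputs.

The same argument gives a sharp bound on effect sizes. Fix $j\to i$ and $a\ne a'$ in $\mathsf X_j$. Call $\max_z\|\theta^z_{a,a'}\|_\infty$ the *size* of this effect in a model.

*Corollary 4.5:* The minimum size over all models of $P$ is
$$\max_z\ \min_{\text{gradients }d}\ \|\theta^z_{a,a'}-d\|_\infty, \tag{10}$$
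computed in any one model of $P$. It is determined by the law of $(X_i,X_j)$.

*Proof:* The inner minimum depends only on the sums of $\theta^z_{a,a'}$ around the directed cycles of $T_i$. Each sum is the log ratio of the weights of two closed walks from $0$ in $\mathsf X_{\{i,j\}}$. Applying (3) to concatenations gives all joint moments of these weights under $\pi$. Moments determine a finitely supported measure, and hence its support.

Thus (10) depends only on the pair law, and it is a lower bound on the size in every model of $P$. A tilt of the form $\mathbf 1\{x_j=a\}\psi_z(x_i)$ attains it. Lemma 4.2 realizes this tilt without changing the ratios (9). ∎

In Example 1, the minimum is $\frac12\log2$ for (a) and $0$ for (b).

## V. DISCOVERING ALL POSSIBLE GRAPHS FROM QUADRUPLES

Edges that can be removed separately need not be removable together.

*Example 2:* In Example 1(b), the function $\varphi=-x_1x_2\log2$ removes $2\to1$ but creates $1\to2$. No function removes both. Indeed, the two orientations of the square $\{0,1\}^2$ have weights $2$ and $1/2$, and they would have equal weights if there were no edges. Every explanation therefore joins the two processes, but either direction is possible.

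One might expect similar obstructions involving arbitrarily many edges. The next lemma rules them out.

For a function $\varphi$ of $(x,h)$, let $D_i\varphi=\varphi-\varphi|_{x_i=0}$. For $e=(j\to i)$, let $\Pi_e=D_iD_j$. These linear operators are idempotent and commute.

*Lemma 5.1:*

- (a) If $\varphi$ removes $e$, then $\varphi'$ removes $e$ if and only if $\Pi_e(\varphi'-\varphi)=0$.
- (b) Suppose that $\varphi_e$ removes $e$, for each $e\in F$. Then $F$ is removable if and only if
$$\Pi_e\Pi_f(\varphi_e-\varphi_f)=0\qquad\text{for all }e,f\in F. \tag{11}$$

In particular, $F$ is removable if and only if all its subsets of size at most two are removable.

*Proof:* (a) Let $e=(j\to i)$ and $\psi=\varphi'-\varphi$. By (1), $\varphi'$ removes $e$ exactly when the increments of $\psi$ along moves of $X_i$ do not depend on $x_j$. This says that $D_j\psi$ is unchanged by moves of $X_i$. Since $T_i$ is connected, it is equivalent to $D_iD_j\psi=0$.

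(b) If $\varphi$ removes both $e$ and $f$, then by (a)
$$\Pi_e\Pi_f(\varphi_e-\varphi_f)=\Pi_f\Pi_e(\varphi_e-\varphi)+\Pi_e\Pi_f(\varphi-\varphi_f)=0.$$

Conversely, assume (11). Order $F$ arbitrarily and put
$$R_f=\Pi_f\prod_{f'<f}(I-\Pi_{f'}),\qquad \varphi=\sum_{f\in F}R_f\varphi_f.$$
The sum $\sum_fR_f$ telescopes to $I-\prod_f(I-\Pi_f)$. Hence $\sum_fR_f\Pi_e=\Pi_e$ for each $e\in F$. Since $R_f$ contains the factor $\Pi_f$, condition (11) gives
$$\Pi_e\varphi=\sum_fR_f\Pi_e\varphi_f=\sum_fR_f\Pi_e\varphi_e=\Pi_e\varphi_e.$$
By (a), $\varphi$ removes every $e\in F$. ∎

Two edges have at most four endpoints. This leads to the following procedure.

---

**Algorithm 2. ClassRecovery**

**Input:** the laws of all sets of at most four observed processes.

1. $conflicts\leftarrow\emptyset$
2. **For** every set $F$ of one or two edges
3. &emsp; **If** $C(F)>0$, add $F$ to $conflicts$

---

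*Theorem 5.2:* Under Assumption 1, a graph $G$ belongs to $\mathcal G(P)$ if and only if

- (i) $G$ contains at least one edge of every conflict, and
- (ii) whenever $G$ contains $j\to i$ but not $i\to j$, the set $\{j\to i,\ i\to j\}$ is a conflict.

In particular, statistics of order four determine $\mathcal G(P)$. Starting from any model of $P$, every graph in $\mathcal G(P)$ can be realized with one additional hidden process.

*Proof:* Suppose $G$ is the graph of a model of $P$. A conflict disjoint from $G$ would contradict Lemma 4.3, so (i) holds.

For (ii), let $e\in G$ have reverse $\bar e\notin G$. In this model the zero function removes $\bar e$. Suppose some $\varphi$ removed both edges. Lemma 5.1(a) would give $\Pi_e\varphi=\Pi_{\bar e}\varphi=0$, and then the zero function would also remove $e$. This contradicts $e\in G$. So $\{e,\bar e\}$ is a conflict.

Conversely, suppose (i) and (ii) hold, and fix any model of $P$. Let $F$ be the complement of $G$. By (i) and Lemma 4.3, every subset of $F$ of size at most two is removable. By Lemma 5.1, one function $\varphi$ removes all of $F$. Thus $G(r^\varphi)\subseteq G$.

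If $e\in G$ and $\bar e\notin G$, then $\varphi$ does not remove $e$, because $\{e,\bar e\}$ is a conflict.

It remains to treat pairs $\{i,j\}$ joined in both directions in $G$. For each such pair, add $t_{ij}\mathbf 1\{x_i\ne0,\ x_j\ne0\}$ to $\varphi$. The operator $\Pi_e$ fixes this term if $e$ joins $i$ and $j$, and annihilates it otherwise. By Lemma 5.1(a), the term affects no other edge. Each of the two edges between $i$ and $j$ is removed for at most one value of $t_{ij}$. Avoiding those values gives $G(r^\varphi)=G$.

Lemma 4.2 now gives a model of $P$ with graph $G$. ∎

The proof shows that every graph satisfying (i) contains a member of $\mathcal G(P)$. The minimal generative graphs are therefore the minimal sets of edges that meet every conflict. An indegree bound, which is an input in [1], becomes a property that order four can decide. Some explanation has at most $K$ observed parents per observed process exactly when some graph of indegree at most $K$ satisfies (i). For $K=1$ this is an instance of 2-SAT.

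The order cannot be reduced.

*Theorem 5.3:* There are two models with four binary observed processes whose laws $P_+$ and $P_-$ agree on every three processes, but $\mathcal G(P_+)\ne\mathcal G(P_-)$.

*Proof:* Write the states as $\pm1$, and let $H=(H_2,H_3,H_4)\in\{\pm1\}^3$. Start from the uniform law. For $k=2,3,4$, the processes $X_k$ and $H_k$ flip independently at rate $1$. Process $X_1$ flips at rate $\exp(x_1c_\pm)$, where
$$c_\pm=\prod_{k=2}^4(x_k+h_k)\ \pm\ \prod_{k=2}^4(x_k-h_k).$$

Exchanging $X_k$ and $H_k$, for any one $k$, exchanges the two models. Hence the observed marginals that omit $X_k$ agree. The marginals that omit $X_1$ also agree.

Take $e=(2\to1)$ and $f=(4\to3)$. They are removed by $\varphi_e=x_1c_\pm/2$ and $\varphi_f=0$, respectively. By (11), they are removable together exactly when $D_1D_2D_3D_4(x_1c_\pm)=0$. This holds exactly when the coefficient of $x_2x_3x_4$ in $c_\pm$ vanishes.

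That coefficient is $2$ in $c_+$ and $0$ in $c_-$. By Lemma 4.3, some graph in $\mathcal G(P_-)$ omits both edges, and no graph in $\mathcal G(P_+)$ does. ∎

| | Time | Hidden processes | Indegree bound | Order | Output |
|---|---|---|---|---|---|
| [1], Alg. 2 | discrete | no | $K$ | $K+1$ | the graph |
| Alg. 1 | continuous | yes | none | 2 | all unavoidable edges |
| Alg. 2 | continuous | yes | none | 4 | all possible graphs |

Table 1. Requirements and outputs of the procedures, given exact marginal laws.

## VI. FINITE DATA AND FULLY OBSERVED NETWORKS

The results above concern exact laws. For a uniform guarantee from data, we impose quantitative bounds.

Suppose that $H$ consists of processes of the same kind as the observed ones. Each has a strongly connected set of permitted moves, and only one process jumps at a time. Assume that:

- every alphabet has at most $q$ elements;
- every permitted move has rate in $[r_-,r_+]$, where $r_->0$;
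- every observed process has at most $K$ parents, counting hidden ones.

The number of hidden processes remains unrestricted. Call a conflict *$\alpha$-strong* if $|w(\gamma;z)-w(\gamma';z)|\ge\alpha$ for one of its pairs of test walks and some $z$. The next proof follows the localization method of [9]–[11].

*Theorem 6.1:* Under these bounds, there are $\delta,A>0$, depending only on $q,K,r_-,r_+,\alpha$, with the following property. For $0<\eta<1$, take $\lceil A\log(2m/\eta)\rceil$ consecutive snapshots of $X$ at spacing $\delta$, from any initial state. From them one can compute a list that, with probability at least $1-\eta$, contains every $\alpha$-strong conflict and contains only conflicts.

The computation takes $O(m^4\log(2m/\eta))$ operations, or $O(m^2\log(2m/\eta))$ for single edges. If all conflicts are $\alpha$-strong, this list determines $\mathcal G(P)$.

*Proof:* Fix test walks $\gamma,\gamma'$ on a set $O$. Their lengths are bounded in terms of $q$. Let $B$ consist of $O$ and its parents. The total jump rate in $B$ is at most $\rho=4(K+1)qr_+$.

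Consider a move in $O$ with current rate $r$. The probability that it is the only jump in $B$ during time $\delta$ lies between $\delta re^{-\rho\delta}$ and $\delta r$. The probabilities of at least one and at least two jumps in $B$ are at most $\rho\delta$ and $(\rho\delta)^2$.

For a walk $\beta$ from $0$ of length $\ell$, let $J_\beta$ be $\delta^{-\ell}$ times the indicator that the current snapshot and the next $\ell$ follow $\beta$. By the bounds just given, the statistic
$$S=J_{\gamma\gamma}-2J_{\gamma\gamma'}+J_{\gamma'\gamma'}$$
has conditional mean
$$\mathbf 1\{x_O=0\}\big(w(\gamma;z)-w(\gamma';z)\big)^2+O(\delta) \tag{12}$$
given the current full state $(x_O,z)$. The implied constant depends only on $q,K,r_+$.

Any configuration of $B$ can be reached from any other in some number $\ell\le4(K+1)q$ of moves. The probability that exactly these moves occur in $B$ during a time $\tau\in[1,2]$ is at least $r_-^\ell e^{-2\rho}/\ell!$. Let $p_0>0$ be the minimum of these bounds. Choose $\delta\le1$ so that the error in (12) is at most $p_0\alpha^2/4$.

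Divide the trajectory into blocks. In each block, wait $\lceil1/\delta\rceil$ snapshots and then evaluate $S$. Given the earlier blocks, its mean is at most $p_0\alpha^2/4$ if the two weights always agree. Its mean is at least $3p_0\alpha^2/4$ if they differ by at least $\alpha$ for some background.

Report a conflict when the average over blocks exceeds $p_0\alpha^2/2$ for one of its test pairs. The statistic $S$ is bounded by a constant. Azuma's inequality and a union bound over the $O(m^4)$ test pairs finish the proof. ∎

Finally, suppose that there are known to be no hidden processes. The full law then determines the true graph, including its removable edges. One might hope that some fixed order would also do so. It does not.

*Theorem 6.2:* For every $K\ge2$, there are two stationary models on $K+1$ processes, with no hidden process, that have the same statistics of order $K-1$ and different graphs. One process has $2^K$ states, and the others have at most three.

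*Proof:* Put $s=K-1$. We construct stationary chains indexed by $c=\pm1$, with processes $V_1,\dots,V_s,W,Y$. The required models will be their time reversals.

*The sources.* The process $W\in\{\pm1\}$ flips at rate $1$. Independently, each $V_a\in\{0,1,2\}$ has rate $2/3$ for $0\to1$, rate $1/3$ for $0\to2$, and rate $1$ for each other transition. Its stationary law is $(9,5,4)/18$.

Let $\sigma(0)=1$ and $\sigma(1)=\sigma(2)=-1$. Then $\sigma(V_a)$ is a symmetric two-state Markov chain with flip rate $1$. Define
$$m_v(t)=\mathbb E[\sigma(V_a(-t))\mid V_a(0)=v].$$
We have $m_0=e^{-2t}$ and $(5m_1+4m_2)/9=-e^{-2t}$. Hence
$$m_1=-e^{-2t}(1+4\xi(t)),\qquad m_2=-e^{-2t}(1-5\xi(t)),$$
for a continuous function $\xi$ with $\xi(0)=0$.

The reversed rate from $1$ to $0$ is $6/5$, so $m_1'(0)=12/5\ne2$. Thus $\xi$ is not constant. The bounded functions $F_j(t)=e^{-2st}\xi(t)^j$, $0\le j\le s$, are therefore linearly independent, and so are their Laplace transforms. We can thus choose $\lambda_1,\dots,\lambda_K>0$ and real $\alpha_1,\dots,\alpha_K$ such that
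$$\Phi(F)=\sum_{k=1}^K\alpha_k\lambda_k\int_0^\infty e^{-(\lambda_k+1)t}F(t)\,dt$$
satisfies $\Phi(F_j)=0$ for $j<s$ and $\Phi(F_s)=1$.

*The process $Y$.* Its state space is $\{\pm1\}^K$. Put $S_c=c\prod_a\sigma(V_a)$. Coordinate $k$ of $Y$ is reset to $S_c$ at rate $\lambda_k$. The whole vector is resampled uniformly at rate $1$.

Let $A_c$ be the resulting generator of $(V,Y)$, and let $\pi_c$ be its stationary law. Put $f(y)=\sum_k\alpha_ky_k$. Conditioning on the last update of each coordinate gives
$$\mathbb E_{\pi_c}[f(Y)\mid V=v]=c\,\Phi\Big(\prod_a m_{v_a}\Big). \tag{13}$$
If exactly $j$ of the $v_a$ are nonzero, the product is a combination of $F_0,\dots,F_j$ with a nonzero coefficient on $F_j$. So (13) is nonzero exactly when all $v_a$ are nonzero. In that case $S_c=c(-1)^s$.

Now add $\varepsilon WB_c$ to the generator, where $B_c$ leaves $v$ fixed and has entries
$$B_c\big((v,y),(v,y')\big)=\mathbf 1\{S_c\ne(-1)^s\}\,f(y)\,y_1'.$$
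Its rows sum to zero. For small $\varepsilon>0$, all rates of $Y$ remain positive. By (13), $\pi_cB_c=0$ if and only if $c=1$.

A product of the uniform law on $W$ and a law $\pi$ on $(V,Y)$ is stationary exactly when $\pi A_c=0$ and $\pi B_c=0$. Hence, in the stationary law of the perturbed chain, $W$ is independent of $(V,Y)$ if and only if $c=1$.

*The reversed models.* Both time reversals satisfy Assumption 1. If $\tilde\pi_c$ denotes the stationary law, then $W$ flips at rate $\tilde\pi_c(-w,v,y)/\tilde\pi_c(w,v,y)$ in the reversed chain. So $W$ has no parent when $c=1$, and has a parent when $c=-1$.

*The marginals.* Before reversal, $V_a$ affects the other processes only through $\sigma(V_a)$. Negating this sign process preserves its law and exchanges the two values of $c$. Every marginal that omits some $V_a$ is therefore the same in both chains. The same holds for every marginal that omits $Y$.

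A set of $K-1$ processes omits two processes, so it omits $Y$ or some $V_a$. Time reversal preserves equality of stationary marginal laws. ∎

Thus, in the worst case, continuous time alone does not remove the dependence on indegree found in [1]. The edges responsible are removable ones: by Theorem 4.4, every edge that no hidden process can explain away is already visible in a pair.
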